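# The Price of Dropping Normality in Composite Probit Regression

Claude

*Autonomous unpublished manuscript*

Composite probit regression estimates the coefficients of the nonparametric Box-Cox model from $K$ dichotomized copies of the response. With normal errors, a fixed $K$ is enough. In this paper we determine what any method built on $K$ dichotomizations can achieve when the error distribution is unknown. On a finite design, two coefficient vectors can be separated by some $K$ thresholds if and only if they order the sums of $K$ design points differently. For two binary covariates, the best $K$ thresholds identify the coefficient ratio exactly up to its Farey interval of order $K$. We also find the resolution at every ratio when the error is nearly normal with $\alpha$ bounded derivatives. On such a design, with fixed thresholds or sample quantiles, every estimator has worst-case error at least of order $K^{-\alpha}$ at every sample size. This order is sharp: a polynomial-time estimator attains $\sqrt{(s\log p+\log^4 n)/n}+K^{-\alpha}$ for $s$-sparse coefficients. The upper bound assumes a restricted eigenvalue condition, a bounded index, and equally spaced quantiles spanning a wide enough range, on which the error density is bounded below.

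**Keywords:** Box-Cox model, Composite estimation, Farey fractions, Minimax lower bound, Partial identification.

## 1 Introduction

Let $Y$ be a response and $x\in\mathbb R^p$ a vector of covariates. Consider the transformation model
$$g(Y)=x^\top\beta+\varepsilon,\qquad \varepsilon\sim F, \tag{1}$$
where $g$ is an unknown increasing bijection of $\mathbb R$. When $F$ is the standard normal distribution $\Phi$, this is the nonparametric Box-Cox model of Zhou and Zou (2024). Their method starts from the identity
$$\mathbb P(Y\le y^{(k)}\mid x)=F\{g(y^{(k)})-x^\top\beta\},\qquad k=1,\dots,K. \tag{2}$$
For $F=\Phi$, each threshold $y^{(k)}$ gives a probit model. Their penalized composite probit regression (CPR) combines these models. They establish its strong oracle property for fixed $K$, without requiring any continuous covariate. Their simulations use the three sample quartiles.

Zhou and Zou ask how far the theory extends to models with unspecified $F$, such as those of Chen (2002) and Han (1987). They also suggest that more thresholds may improve the estimator. We show that these two questions are linked: once $F$ is unknown, $K$ controls identification and the rate of convergence.

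Call an estimator a *$K$-threshold estimator* if it uses only the design, the thresholds, and the indicators $1\{Y_i\le y^{(k)}\}$. This class includes CPR with any weights and penalty chosen from these data. It also includes every variant that estimates the link from them. We obtain three results.

1. We characterize what $K$ thresholds can identify on any finite design. For example, with two binary covariates, no three thresholds distinguish a coefficient ratio of $0.7$ from one of $0.99$.
2. For two binary covariates and smooth, nearly normal errors, we find the best possible resolution at each ratio. It depends on how well the ratio is approximated by fractions, and is of order $K^{-\alpha}$ in the worst case.
3. Under the design, sparsity and overlap conditions of Corollary 2, the minimax rate of $K$-threshold estimators is $\sqrt{s\log p/n}+K^{-\alpha}$.

It is well known that discrete regressors can prevent point identification in binary response models (Manski, 1988; Komarova, 2013; Khan et al., 2026). Chesher and Smolinski (2012) calculated how identified sets shrink with the number of categories in an ordered choice model with endogenous regressors. Goff (2022) studied how the number of categories affects comparisons between regressors. To our knowledge, neither the exact limit over all placements of $K$ thresholds nor the minimax rate in $K$ has been determined.

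In high dimensions, Han et al. (2017) analyzed smoothed rank correlation with continuous covariates. Dai et al. (2021) obtained the rate $s^{1/2}\log(np)/n^{1/3}$ for monotone single index models with fixed designs, under an identifiability condition that our example violates.

Several ideas in the proofs are borrowed. The cycle argument follows the cancellation conditions and standard sequences of measurement theory (Scott, 1964; Krantz et al., 1971). The link between circle rotations and Farey fractions is classical (Sós, 1958). Hiding a perturbation between thresholds comes from lower bounds for quadrature (Bakhvalov, 1959). The estimator adapts the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011).

Section 2 treats identification, Section 3 gives the minimax rate, and Section 4 discusses the scope of the results. The proofs are in the appendix.

## 2 What K Thresholds Identify

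### 2.1 Unrestricted errors

In this section the data follow the normal model, but the analyst assumes only (1). We may take the true $g$ to be the identity. Let $\mathcal X\subset\mathbb R^p$ be a finite design and $t=(t_1,\dots,t_K)$ the thresholds, with repetitions allowed.

Call $\tilde\beta$ *compatible* with $t$ if there are a transformation $\tilde g$ and a distribution $\tilde F$ with smooth positive density such that
$$\tilde F\{\tilde g(t_k)-x^\top\tilde\beta\}=\Phi(t_k-x^\top\beta)\quad\text{for all }k\le K,\ x\in\mathcal X. \tag{3}$$
The two models then give the indicators the same joint distribution. Let $\mathcal D_K$ be the set of sums of $K$ differences of points of $\mathcal X$.

**Theorem 1.** *A vector $\tilde\beta$ is compatible with every $t\in\mathbb R^K$ if and only if*
$$\operatorname{sgn}(m^\top\tilde\beta)=\operatorname{sgn}(m^\top\beta)\quad\text{for all }m\in\mathcal D_K. \tag{4}$$

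For $K=1$, condition (4) says that the two indices order the design points in the same way. Each index is then an increasing function of the other, so Han's model cannot separate them even with the full response. In the additive model (1), each further threshold allows one more summand.

Now take $\mathcal X=\{0,1\}^2$ and $\beta=(1,\rho)^\top$ with $0<\rho<1$, and write $\tilde\rho=\tilde\beta_2/\tilde\beta_1$. If $\rho$ is a fraction with denominator at most $K$, its *Farey interval of order $K$* is $\{\rho\}$. Otherwise it is the open interval between the two neighboring such fractions.

**Corollary 1.** *For any $K$ thresholds, the compatible ratios $\tilde\rho$ include the Farey interval of order $K$ of $\rho$. For a suitable choice of $K$ thresholds, they are exactly this interval.*

In particular, finitely many thresholds never identify an irrational ratio.

### 2.2 Nearly normal errors

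One might hope that the ambiguity requires errors far from normal. For an integer $\alpha\ge1$ and $0<\kappa\le1/2$, let $\mathcal E(\alpha,\kappa)$ consist of the laws of
$$\varepsilon_0+\phi(\varepsilon_0),\qquad \varepsilon_0\sim N(0,1),\quad \phi\in C^\infty,\quad \max_{0\le j\le\alpha}\|\phi^{(j)}\|_\infty\le\kappa .$$
For the same two-covariate design, define
$$\mathrm{res}_K(\rho)=\inf_{t\in\mathbb R^K}\ \sup\{|\tilde\rho-\rho|:\ \text{(3) holds for some }\tilde g\text{ and }\tilde F\in\mathcal E(\alpha,\kappa)\}.$$
The infimum allows an oracle who knows the truth to place the thresholds. Let $d_N(\rho)$ be the distance from $\rho$ to the fractions with denominator at most $N$.

**Theorem 2.** *There are $c,C>0$ depending only on $\alpha$ such that, for all $K\ge5$ and $0<\rho<1$,*
$$c\kappa K^{1-\alpha}d_{10K}(\rho)\ \le\ \mathrm{res}_K(\rho)\ \le\ C\kappa K^{1-\alpha}d_{K/5}(\rho).$$

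Since $\sup_\rho d_N(\rho)\asymp1/N$, the worst resolution is of order $\kappa K^{-\alpha}$. It occurs, for example, when the two coefficients are nearly equal. For almost every $\rho$ we have $d_N(\rho)=N^{-2+o(1)}$, and the resolution is $K^{-\alpha-1+o(1)}$.

## 3 The Minimax Rate

From now on the design matrix $X$ is fixed and the errors are i.i.d. Because the scale of $\beta$ is not identified, we use the loss
$$\mathcal L(\hat\beta,\beta)=\inf_{a>0}\|a\hat\beta-\beta\|_2 .$$

### 3.1 Lower bound

**Theorem 3.** *Fix $\alpha$, $\kappa$ and $\tau\in(0,1/2)$. Suppose $(x_{i1},x_{i2})$ takes each value in $\{0,1\}^2$ exactly $n/4$ times, the other covariates being arbitrary. Let the thresholds be either nonrandom, or sample quantiles at nonrandom levels in $[\tau,1-\tau]$. For every $K$-threshold estimator there is a model (1), with $F\in\mathcal E(\alpha,\kappa)$ and $\beta=(1,\rho,0,\dots,0)^\top$ for some $\rho\in[1/2,1]$, under which*
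$$\mathbb P\{\mathcal L(\hat\beta,\beta)\ge cK^{-\alpha}\}\ge1/4 .$$
*Here $c>0$ depends only on $(\alpha,\kappa,\tau)$.*

The construction also limits variable selection. After $x_1$ is replaced by $x_1+\rho x_2$, the two indistinguishable models have coefficients $(1,0)$ and $(1,\delta)$ with $|\delta|\asymp K^{-\alpha}$. A strong oracle property that is uniform over $\mathcal E(\alpha,\kappa)$ therefore needs a minimal signal of this order, however large $n$ is.

### 3.2 Computing algorithm

Write $\|v\|_n^2=n^{-1}\sum_i v_i^2$ and $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. For $n\times n$ arrays, let $\langle A,B\rangle=n^{-2}\sum_{ij}A_{ij}B_{ij}$, with norm $\|\cdot\|$.

Let $y^{(k)}$ be the sample quantile at level $\tau+(1-2\tau)(k-1)/(K-1)$. For $u\in[0,1]$, let $\ell_k(u)$ be the Lagrange interpolation weights based on the $\alpha$ nodes $(k-1)/(K-1)$ nearest to $u$. With $u_j=(j-1)/(n-1)$, put
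$$V_{ij}=\sum_{k=1}^K\ell_k(u_j)1\{Y_i\le y^{(k)}\},\qquad S_i=-\frac1n\sum_{j=1}^nV_{ij}.$$

We fit a single monotone link to the whole array $V$. Given constants $M$ and $R$, let $\mathcal C$ be the convex set of $(b,\beta)\in\mathbb R^n\times\mathbb R^p$ satisfying
$$n^{-1}S^\top X\beta=1,\qquad \|b\|_\infty,\ \|\beta\|_\infty,\ \|X\beta\|_\infty\le M,$$
$$M^{-1}\le(n-1)(b_{j+1}-b_j)\le M,\qquad b_n-b_1\ge\max\{2\operatorname{osc}(X\beta),\,4R\|X\beta\|_n\}.$$

**Algorithm 1: Composite isotonic regression**

1. Start at any point of $\mathcal C$. If $\mathcal C$ is empty, return zero.
2. Repeat $T=n^2(n+p)^2$ times:
   - (a) Set $\eta_{ij}=b_j-x_i^\top\beta$. Minimize $\|H(\eta)-V\|$ over nondecreasing $M$-Lipschitz functions $H$, and set $E=H(\eta)-V$.
   - (b) Holding $E$ fixed, take a subgradient step of size $T^{-1/2}$ on $(b,\beta)\mapsto\langle E,\eta\rangle+\lambda\|\beta\|_1$, and project onto $\mathcal C$.
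3. Return the average $\hat\beta$ of the $T$ values of $\beta$ used in step (a).

Each iteration solves two convex programs of polynomial size.

### 3.3 Matching upper bound

Let $\beta^*$ be the true parameter, $z=X\beta^*$, and $\lambda_0=\sqrt{\log p/n}$ with $p\ge2$. Define
$$G(t)=n^{-1}\sum_iF(t-z_i),\qquad \theta(u)=G^{-1}\{\tau+(1-2\tau)u\}.$$
For constants $L,R\ge2$, we assume the following.

- **(C1)** The columns of $X$ are centered, with $\|\cdot\|_n$-norm at most one. Moreover, $\|u\|_2\le L(\|Xu\|_n+\lambda_0\|u\|_1)$ for all $u\in\mathbb R^p$.
- **(C2)** $\beta^*$ has at most $s$ nonzero entries, $\|z\|_n=1$, $\operatorname{osc}(z)\le R$, and $\theta(1)-\theta(0)\ge4R$.
- **(C3)** The first $\alpha$ derivatives of $F$ are bounded by $L$, and $F'\ge1/L$ on $[\theta(0)-2R,\theta(1)+2R]$.

Condition (C1) is a standard restricted eigenvalue condition (Loh and Wainwright, 2012). In (C2), $\|z\|_n=1$ fixes the scale. The last inequality in (C2) holds for small $\tau$ whenever the error has unbounded support. Put
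$$\epsilon_n=\frac{\log^2n}{\sqrt n},\qquad \delta_n=\sqrt{\frac{s\log p}{n}}+\epsilon_n+K^{-\alpha}.$$

**Theorem 4.** *There are constants $M,M',C,c>0$, depending only on $(\alpha,L,R,\tau)$, with the following property. If (C1)–(C3) hold, $\delta_n\le c$ and $\lambda=M'\lambda_0$, then Algorithm 1 satisfies $\mathcal L(\hat\beta,\beta^*)\le C\delta_n$ with probability at least $1-C/n$.*

**Corollary 2.** *Fix $\alpha$ and $R\ge4$, then $\tau$ small enough, then $L$ large enough. Let $X$ satisfy (C1), have entries bounded by 2, and have a balanced $\pm1$ factorial design as its first two columns. Suppose that $2\le s\le\sqrt p$, $\log^4n\le s\log p\le n/s$ and $\delta_n\le c$. For the thresholds of Section 3.2,*
$$\inf_{\hat\beta}\ \sup\ \mathbb E\,\mathcal L(\hat\beta,\beta^*)\ \asymp\ \sqrt{\frac{s\log p}{n}}+K^{-\alpha}.$$
*The infimum is over $K$-threshold estimators, and the supremum is over models satisfying (C2) and (C3).*

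In this setting, $K\gtrsim\{n/(s\log p)\}^{1/(2\alpha)}$ thresholds are necessary and sufficient to retain the sparse regression rate without normality.

## 4 Discussion

The normal assumption is what allows CPR to use a fixed number of thresholds on discrete designs. Estimating the link from the same indicators cannot replace that assumption, even in an arbitrarily small smooth neighborhood of the normal law. The number of thresholds must grow polynomially.

Theorem 3 does not cover deliberately randomized thresholds. We do not know whether the term $\epsilon_n$ in Theorem 4 can be reduced to $n^{-1/2}$ under (C1)–(C3). Algorithm 1 serves to show that the lower bound is attained: its tuning depends on the constants of the model class, and we have not optimized its iteration count.

## Appendix: Technical Proofs

Positive constants $c,C$ may change from line to line.

### Proof of Theorem 1

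Assume (4). For each $k,l\le K$ and $d\in\mathcal D_1$ with slack $\sigma=d^\top\beta-(t_k-t_l)\ge0$, impose
$$\tilde t_k-\tilde t_l\le d^\top\tilde\beta-\gamma\sigma. \tag{5}$$
View (5) as an arc from $l$ to $k$, weighted by its right side. Such a system is solvable, by shortest-path distances, if no simple cycle or loop has negative weight.

A simple cycle has at most $K$ arcs, so its vectors $d$ sum to some $m\in\mathcal D_K$. Its slacks sum to $m^\top\beta\ge0$, and its weight is $m^\top\tilde\beta-\gamma m^\top\beta$. By (4) and the finiteness of $\mathcal D_K$, all these weights are nonnegative for small $\gamma>0$.

Take a solution. Since $\mathcal D_1$ is symmetric, (5) gives
$$\operatorname{sgn}(\tilde t_k-\tilde t_l-d^\top\tilde\beta)=\operatorname{sgn}(t_k-t_l-d^\top\beta)\quad\text{for all }k,l,d.$$
Thus $t_k\mapsto\tilde t_k$ and $t_k-x^\top\beta\mapsto\tilde t_k-x^\top\tilde\beta$ are well-defined increasing maps of finite sets. Extend them to smooth increasing diffeomorphisms $\tilde g$ and $\Xi$ of $\mathbb R$. Then $\tilde F=\Phi\circ\Xi^{-1}$ satisfies (3).

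Conversely, let $m=\sum_{k=1}^K(a_k-b_k)$ with $a_k,b_k\in\mathcal X$. Choose thresholds with $t_k-b_k^\top\beta=t_{k+1}-a_{k+1}^\top\beta$ for $k<K$. Telescoping gives
$$(t_K-b_K^\top\beta)-(t_1-a_1^\top\beta)=m^\top\beta.$$
If (3) holds, the increasing map $\Xi=\tilde F^{-1}\circ\Phi$ carries the $K-1$ equalities to the same equalities for $\tilde g(t_k)$ and $\tilde\beta$. The images of the two displayed endpoints therefore differ by $m^\top\tilde\beta$, and the signs agree. □

### Proof of Corollary 1

Here $\mathcal D_K=\{-K,\dots,K\}^2$, so the first claim follows from Theorem 1.

For a compatible $\tilde\beta$, monotonicity of $\Xi=\tilde F^{-1}\circ\Phi$ gives $\tilde\beta_1,\tilde\beta_2>0$. Put $\delta=\tilde\rho-\rho$ and $f(e)=\{\Xi(e)-\Xi(0)\}/\tilde\beta_1-e$. By (3), each threshold $t$ satisfies
$$f(t)=f(t-1)=f(t-\rho)+\delta. \tag{6}$$
Given $e_0\in[0,1)$, let $e_j$ be the fractional part of $e_0+j\rho$. Call the thresholds $t_j=e_{j-1}+\rho$, $1\le j\le J$, the *orbit of length $J$ from $e_0$*. Since $e_j\in\{t_j,t_j-1\}$, equation (6) gives
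$$f(t_j-1)=f(e_j)=f(e_0)+j\delta. \tag{7}$$

Use the orbit of length $K$ from $0$. Then $t_j-1=j\rho-m_j$, where $m_j=\lfloor(j-1)\rho\rfloor+1$. The map $e\mapsto e+f(e)$ is increasing and fixes zero, so $j\tilde\rho-m_j$ has the sign of $j\rho-m_j$.

The case $j=1$ gives $\tilde\rho<1$. By induction on $j\le K$, the numbers $j\tilde\rho$ and $j\rho$ have the same integer part, and one is an integer exactly when the other is. Hence $\tilde\rho$ lies in the Farey interval. □

### Proof of Theorem 2

By Dirichlet's theorem, for each integer $N\ge2$ there is a reduced fraction $m/q$ with $q\le N$ such that $h=q\rho-m$ satisfies $|h|<1/N$. Every other fraction with denominator at most $N/2$ is at distance at least $2/(qN)$ from $m/q$. Therefore
$$d_N(\rho)\le|h|/q\le d_{N/2}(\rho). \tag{8}$$

*Lower bound.* Fix the thresholds, and take $N=10K$ and $\nu=1/N$. Smooth the indicator of the complement of $\bigcup_k[t_k-3\nu,t_k+3\nu]+\mathbb Z$ with a mollifier of radius $\nu$. The resulting 1-periodic function $\chi$ vanishes within distance $2\nu$ of every threshold. It also satisfies $\int_0^1\chi\ge2/5$ and $\|\chi^{(j)}\|_\infty\le C\nu^{-j}$ for $j\le\alpha$.

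With $\gamma=c\kappa K^{1-\alpha}$, define
$$\psi(y)=\gamma\int_0^y\Big(1-\frac{\chi(v)}{\int_0^1\chi}\Big)dv,\qquad \phi(y)=\frac1q\sum_{j=0}^{q-1}\psi(y-j\rho).$$
Both functions are 1-periodic. For small $c$, their derivatives of orders $0,\dots,\alpha$ are bounded by $\kappa$. If $|y-t_k|\le\nu$, telescoping gives
$$\phi(y)-\phi(y-\rho)=\frac{\psi(y)-\psi(y-h)}q=\frac{\gamma h}q.$$
Set $\Xi(y)=y+\phi(y)$ and $\tilde\rho=\rho+\gamma h/q$. Then
$$\Xi(y)-x_1-\tilde\rho x_2=\Xi(y-x_1-\rho x_2)\quad\text{for }x\in\{0,1\}^2,\ |y-t_k|\le\nu. \tag{9}$$
Thus $\tilde g=\Xi$ and $\tilde F=\Phi\circ\Xi^{-1}\in\mathcal E(\alpha,\kappa)$ satisfy (3). Now apply (8).

*Upper bound.* Take $N=\lfloor K/2\rfloor$ and $J=\lfloor N/q\rfloor$, so that $Jq\ge N/2$. Use the threshold $1$ together with the orbits of length $2q-1$ from $i/(Jq)$, $0\le i<J$. These are at most $K$ thresholds.

Consider a compatible model with $\tilde F\in\mathcal E(\alpha,\kappa)$. Then $|\tilde\beta_1-1|\le\kappa$, so the derivatives of $f$ of orders $1,\dots,\alpha$ are bounded by $4\kappa$. By (6) and (7), in each orbit and for $0\le j<q$,
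$$f(1)=f(0),\qquad f(e_{j+q})-f(e_j)=q\delta,\qquad e_{j+q}\equiv e_j+h\pmod 1.$$
The periodic extension of $f|_{[0,1]}$ is $4\kappa$-Lipschitz, so $|\delta|\le4\kappa|h|/q$. With (8), this suffices if $h=0$, if $\alpha=1$, or if $K$ is bounded in terms of $\alpha$.

Otherwise, note that every multiple of $1/(Jq)$ is within $1/N$, modulo one, of one of these $e_j$. By the mean value theorem, $f'-q\delta/h$ has a zero in every subinterval of $[0,1]$ of length $6/N$. Each point of $[0,1]$ is thus within $C/K$ of $\alpha-1$ distinct zeros. The interpolation remainder formula gives
$$|f'-q\delta/h|\le C\kappa K^{1-\alpha}\quad\text{on }[0,1].$$
Since $\int_0^1f'=0$, we obtain $|\delta|\le C\kappa K^{1-\alpha}|h|/q$. Apply (8) and $N/2\ge K/5$. □

### Proof of Theorem 3

Take $\nu=1/(10K)$ and $\rho=1-\nu$. The construction leading to (9) applies with $q=1$ and $h=-\nu$, and gives $|\tilde\rho-\rho|=cK^{-\alpha}$. Couple the two models by
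$$Y_i=x_{i1}+\rho x_{i2}+\varepsilon_{0i},\qquad \Xi(\tilde Y_i)=x_{i1}+\tilde\rho x_{i2}+\Xi(\varepsilon_{0i}).$$
By (9), $1\{Y_i\le y\}=1\{\tilde Y_i\le y\}$ whenever $|y-t_k|\le\nu$. For nonrandom thresholds $t_k$, the observed data coincide.

For sample quantiles, let $t_k$ be the corresponding population quantiles under the first model. The averaged density of the responses is bounded below near them. Apply the Dvoretzky–Kiefer–Wolfowitz inequality in each of the four cells. If $n\ge CK^2$, then with probability at least $1/2$ every sample quantile is strictly within $\nu$ of its $t_k$. On this event the two samples have the same sample quantiles and the same indicators.

If $n<CK^2$, compare instead two normal linear models with ratios $\rho$ and $\rho-c/\sqrt n$. These ratios differ by at least $c/K\ge cK^{-\alpha}$.

In each case the observed laws are within $1/2$ in total variation, and the coefficient vectors make an angle of at least $cK^{-\alpha}$. Le Cam's two-point argument completes the proof. □

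### Two lemmas for Theorem 4

Shift $g$ and the errors so that $\theta(0)=0$. Then $\theta(1)\le L$. Let $\mathcal G$ be a grid of $n^3$ equally spaced points spanning $[-1,L+1]$, and put
$$w_i(t)=1\{g(Y_i)\le t\}-F(t-z_i).$$
For a family of functions $A=(A_i)_{i\le n}$ on an interval $I$, define
$$\|A\|_I^2=\frac1n\sum_i\int_I|A_i|^2,\qquad \mathcal N_I(A)=\int_I\max_{t\in\mathcal G}\Big|\frac1n\sum_iw_i(t)A_i(v)\Big|\,dv.$$

Fix a constant $C_0\ge R$. A *candidate* consists of the following objects:

- an interval $I\subset[-C_0,C_0]$;
- a vector $\zeta=X\beta$ with $\|\zeta\|_\infty\le C_0$, $\|\zeta\|_n\ge1/C_0$ and $|I|\ge\max\{2\operatorname{osc}(\zeta),4R\|\zeta\|_n\}$;
- functions $\Xi$ on $[-2C_0,2C_0]$ and $\sigma$ on $I$, both bounded by $C_0$ and $C_0$-Lipschitz.

Its discrepancy is $D_i(v)=\Xi(v-\zeta_i)-\sigma(v)+z_i$.

A bounded centered vector with $\|\cdot\|_n\ge c$ has at least $cn$ entries above $c$ and at least $cn$ entries below $-c$. By Markov's inequality, for any family $A$ we can therefore choose $i_0,i_1$ with
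$$a:=\zeta_{i_1}-\zeta_{i_0}\ge c,\qquad \|A_{i_0}\|_{L^2(I)}+\|A_{i_1}\|_{L^2(I)}\le C\|A\|_I. \tag{10}$$
The same holds with $z$ in place of $\zeta$.

**Lemma 1.** *Every candidate satisfies $\min_\gamma\|z-\gamma\zeta\|_n\le C\|D\|_I$.*

*Proof.* Apply (10) to $D$, and put $\gamma=(z_{i_1}-z_{i_0})/a$. Let $v_0$ be the midpoint of $I$, and define $\Psi(x)=a^{-1}\int_{v_0-a}^{v_0}\Xi(v-x)\,dv$. For $\min_i\zeta_i\le x\le\max_i\zeta_i$,
$$\Psi'(x)=-\gamma+a^{-1}(D_{i_1}-D_{i_0})(v_0-x+\zeta_{i_0}).$$
The argument on the right lies in $I$. Hence $\Psi(x)+\gamma x$ is within $C\|D\|_I$ of a constant.

Averaging $D_i$ over $[v_0-a,v_0]$ shows that $\Psi(\zeta_i)+z_i$ is within $C\|D_i\|_{L^2(I)}$ of a constant that does not depend on $i$. Subtract the two statements and use that $z$ and $\zeta$ are centered. □

**Lemma 2.** *With probability at least $1-C/n$, every candidate satisfies*
$$\mathcal N_I(D)\le C\{\epsilon_n\|D\|_I+\epsilon_n\|\zeta-z\|_n+\lambda_0\|\beta-\beta^*\|_1+n^{-1}\}.$$

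*Proof. Step 1: a Fourier bound.* Expand $w_i$ in the discrete Fourier basis of $\mathcal G$. Its variation is at most 2, so its coefficients satisfy $|\xi_{im}|\le C/(1+|m|)$ for $|m|\le n^3/2$. They are centered and independent across $i$.

For a deterministic set $\mathcal V$ of at most $n^C$ nonzero complex vectors, put
$$\mu(\mathcal V)=\sum_m\max_{q\in\mathcal V}\frac{|n^{-1}\sum_i\xi_{im}q_i|}{\|q\|_n}.$$
Hoeffding's inequality and a union bound give $\mu(\mathcal V)\le C\log^{3/2}n/\sqrt n$, both in expectation and with probability at least $1-1/n$.

Suppose the $A_i$ have a common period $a\in[c,C]$, with supremum and variation at most $C$ on a period. Suppose also that, for each $|k|\le n^4$, their $k$th Fourier coefficients form a multiple of a vector in $\mathcal V$. Then
$$\mathcal N_I(A)\le C\mu(\mathcal V)\|A\|_{[0,a]}+Cn^{-2}. \tag{11}$$
Indeed, the frequencies above $n^4$ have $L^2$ norm at most $Cn^{-2}$. For the remaining part, bound the maximum over $t$ by $\sum_m|n^{-1}\sum_i\xi_{im}A_i(v)|$. Then apply Cauchy–Schwarz and Parseval to each summand.

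*Step 2: changing the index.* Let $Z(\zeta,\zeta')$ be the supremum, over admissible $\Xi$, of $\mathcal N_{[-C_0,C_0]}$ applied to $\Xi(v-\zeta_i)-\Xi(v-\zeta_i')$. This is a pseudometric, bounded by $C\|\zeta-\zeta'\|_n$.

Extend $\Xi$ by reflection to period $8C_0$. Apply (11) with the vectors $(e^{-\mathrm i\omega\zeta_i}-e^{-\mathrm i\omega\zeta_i'})_i$ to bound $\mathbb EZ$. Changing observation $i$ changes $Z$ by at most $C|\zeta_i-\zeta'_i|/n$. McDiarmid's inequality therefore gives, for each fixed pair,
$$\mathbb P\big\{Z>C\|\zeta-\zeta'\|_n(\epsilon_n+\sqrt{x/n})+Cn^{-2}\big\}\le e^{-x}. \tag{12}$$

Fix $r\in[1/n,1]$. Let $\mathcal T$ consist of the vectors $X\beta\in[-C_0,C_0]^n$ with
$$\lambda_0\|\beta-\beta^*\|_1+\epsilon_n\|X\beta-z\|_n\le r.$$
For a standard normal vector $\mathbf g$, we have $\mathbb E\sup_{\zeta\in\mathcal T}n^{-1/2}\mathbf g^\top(\zeta-z)\le Cr\sqrt n$. By the majorizing measure theorem (Talagrand, 2005), there are sets $\mathcal T_k\subset\mathcal T$ with $|\mathcal T_k|\le2^{2^k}$ and
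$$\sup_{\zeta\in\mathcal T}\sum_k2^{k/2}\min_{\zeta'\in\mathcal T_k}\|\zeta-\zeta'\|_n\le Cr\sqrt n.$$

Choose $2^{k_0}\asymp\log^4n$ and $2^{k_1}\asymp n$. For $k_0\le k\le k_1$, apply (12) with $x=2^{k+2}$ to all pairs in $\{z\}\cup\mathcal T_{k-1}\cup\mathcal T_k$. Chain from $z$ to $\zeta$ through the nearest points of $\mathcal T_{k_0},\dots,\mathcal T_{k_1}$, using the deterministic bound for the last link. This gives $\sup_{\mathcal T}Z(\zeta,z)\le Cr$ with probability at least $1-Cn^{-2}$.

A union bound over dyadic $r$, together with $Z\le C$, yields
$$Z(\zeta,z)\le C\{\lambda_0\|\beta-\beta^*\|_1+\epsilon_n\|\zeta-z\|_n+n^{-1}\}. \tag{13}$$

*Step 3: the true index.* Put $\phi(w)=\Xi(w)-w$. It remains to bound $\mathcal N_I(A)$ for
$$A_i(v)=\phi(v-z_i)+v-\sigma(v),\qquad \|A\|_I\le\|D\|_I+C\|\zeta-z\|_n.$$

For $0\le l\le\lceil\log_2n\rceil$, let $J_l$ index the $2^l$ smallest and the $2^l$ largest entries of $z$. Let $\mathcal V$ contain the nonzero vectors of the following two forms, with $|k|\le n^4$:

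- $(1\{i\in J_l\}e^{-\mathrm i\omega z_i})_i$, where $\omega=2\pi k/(8C_0)$;
- $(e^{-\mathrm i\omega z_i}-e^{-\mathrm i\omega z_{i_0}})_i$, where $\omega=2\pi k/(z_{i_1}-z_{i_0})$ for some pair with $z_{i_1}>z_{i_0}$.

We work on the event that $\mu(\mathcal V)\le C\log^{3/2}n/\sqrt n$. The constant vector belongs to $\mathcal V$. So a family $B$ that does not depend on $i$ has $\mathcal N_I(B)\le C\epsilon_n\|B\|_I$.

If $|I|<2R$, then $\|\zeta\|_n<1/2$, and hence $\|\zeta-z\|_n\ge1/2$. Applying (11) to a periodic extension of $\phi$ gives $\mathcal N_I(A)\le C\epsilon_n$, which suffices.

Suppose now that $|I|\ge2R$. Apply (10) to $z$ and $A$, so that $a\in[c,R]$. On $I_0=I-z_{i_0}$, the function $\phi(w)-\phi(w-a)$ has $L^2$ norm at most $C\|A\|_I$. Let $\phi_0$ be the $a$-periodic function that agrees with $\phi$ on the leftmost period of $I_0$, and put $\phi_1=\phi-\phi_0$. Telescoping gives $\|\phi_1\|_{L^2(I_0)}\le C\|A\|_I$.

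Decompose $A_i=A_i^0+A_i^1+A^2$, where
$$A_i^0=\phi_0(\cdot-z_i)-\phi_0(\cdot-z_{i_0}),\qquad A_i^1=\phi_1(\cdot-z_i),\qquad A^2=A_{i_0}-\phi_1(\cdot-z_{i_0}).$$
Clearly $\|A^2\|_I\le C\|A\|_I$. The interval $I\cap(I_0+z_i)$ contains a full period, and on it $A_i^1$ has norm at most $C\|A\|_I$. Periodicity then gives $\|A^0\|_I\le C\|A\|_I$, and consequently $\|A^1\|_I\le C\|A\|_I$. By (11),
$$\mathcal N_I(A^0)+\mathcal N_I(A^2)\le C\epsilon_n\|A\|_I+Cn^{-2}.$$

For $A^1$, let $n(w)=\#\{i:w+z_i\in I\}$ and $U_l=\{w:2^{l-1}<n(w)\le2^l\}$. Since $|I|\ge\operatorname{osc}(z)$, the indices counted by $n(w)$ form an initial or a final segment in the order of $z$. Also, $U_l$ is a union of at most two intervals. Hence, on $I$,
$$A^1=\sum_lB^l,\qquad B_i^l(v)=1\{i\in J_l\}(\phi_11_{U_l})(v-z_i),$$
and
$$\sum_l\|B^l\|_{\mathbb R}^2\le\frac4n\int n(w)\phi_1(w)^2\,dw=4\|A^1\|_I^2.$$
Apply (11) to each $B^l$, extended with period $8C_0$, and use Cauchy–Schwarz in $l$. This gives $\mathcal N_I(A^1)\le C\epsilon_n\|A\|_I+C/n$. Together with (13), it proves the lemma. □

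### Proof of Theorem 4

*Step 1: the interpolated data.* With probability at least $1-C/n$, no two values $g(Y_i)$ lie within one mesh of $\mathcal G$ of each other. Rounding $t$ to $\mathcal G$ then changes $(w_i(t))_i$ by at most $C/n$ in mean absolute value. By Hoeffding's inequality we may also assume that
$$\Big|\frac1n\sum_iw_i(t)\Big|+\Big|\frac1n\sum_iz_iw_i(t)\Big|\le C\epsilon_n\quad\text{for all }t\in[-1,L+1].$$
Since $G'\ge1/L$ on $[-R,\theta(1)+R]$, each $g(y^{(k)})$ is within $C\epsilon_n$ of $\theta\{(k-1)/(K-1)\}$.

By (C3), $c\le\theta'\le L$, and $u\mapsto F\{\theta(u)-z_i\}$ has a bounded $\alpha$th derivative. Also $\sum_k|\ell_k(u)|\le C$. With $\eta^*_{ij}=\theta(u_j)-z_i$, it follows that
$$V=F(\eta^*)+B+W+W',\qquad \max_{ij}|B_{ij}|\le C(K^{-\alpha}+\epsilon_n),\qquad n^{-2}\sum_{ij}|W'_{ij}|\le C/n. \tag{14}$$
Here $W_{ij}=\sum_k\ell_k(u_j)w_i(t_k)$, where $t_k\in\mathcal G$ is $g(y^{(k)})$ rounded.

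Because $z$ is centered and $F'\ge1/L$, we have $-n^{-1}\sum_iz_iF(\eta^*_{ij})\ge1/L$ for each $j$. Hence $1/(2L)\le n^{-1}S^\top z\le C$. Put $a^*=(n^{-1}S^\top z)^{-1}$. For large $M$, the point $a^*((\theta(u_j))_j,\beta^*)$ belongs to $\mathcal C$, and $\Lambda:=a^*M\ge L$.

For the analysis, divide all iterates by $a^*$ and rescale the arguments of the links accordingly. Each $H$ is then the least squares fit among nondecreasing $\Lambda$-Lipschitz functions, and $S^\top X\beta=S^\top z$.

*Step 2: one iterate.* Extend $F$ from the interval in (C3) to a function $\bar F$ on $\mathbb R$ with slopes in $[1/L,L]$. Put $\Xi=\bar F^{-1}\circ H$.

The function $H+(\mathrm{id}-\Xi)/L$ is nondecreasing and $\Lambda$-Lipschitz. Indeed, its difference quotients equal $h\{1-1/(Lf)\}+1/L$ for some $h\in[0,\Lambda]$ and $f\in[1/L,L]$. Optimality of $H$ therefore gives the inequality of Kakade et al. (2011),
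$$\langle E,\eta-\Xi(\eta)\rangle\ge0. \tag{15}$$

Let $I=[b_1,b_n]$, and let $\sigma$ interpolate the points $(b_j,\theta(u_j))$ linearly. Since $\|E\|\le\|V\|\le C$, the function $\Xi$ is bounded on the relevant range. Thus $(I,X\beta,\Xi,\sigma)$ is a candidate for a suitable $C_0$, after extending $\Xi$ by constants outside that range.

Put $D_{ij}=D_i(b_j)=\Xi(\eta_{ij})-\eta^*_{ij}$. The gaps of $b$ lie in $[c/n,C/n]$ and the $D_i$ are bounded and Lipschitz, so
$$\|D\|_I\le C\|D\|+C/n,\qquad |\langle W+W',D\rangle|\le C\mathcal N_I(D)+C/n.$$

Write $\Delta=\beta-\beta^*$. The identity $S^\top X\beta=S^\top z$ forces the constant $\gamma$ in Lemma 1 to satisfy $|\gamma-1|\le C\|D\|_I$. Hence $\|X\Delta\|_n\le C\|D\|_I$.

Since $H(\eta)=\bar F(\eta^*+D)$, equations (14) and (15) and Lemma 2 give
$$\begin{aligned}\langle E,\eta-\eta^*\rangle\ \ge\ \langle E,D\rangle&\ge L^{-1}\|D\|^2-C(K^{-\alpha}+\epsilon_n)\|D\|-C_1\lambda_0\|\Delta\|_1-C/n\\&\ge c\|X\Delta\|_n^2-C\delta_n^2-C_1\lambda_0\|\Delta\|_1,\end{aligned}$$
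where $C_1$ does not depend on $\lambda$.

Take $M'=2C_1$. By sparsity and (C1),
$$\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2L\sqrt s\,(\|X\Delta\|_n+\lambda_0\|\Delta\|_1).$$
Since $\delta_n\le c$, we may assume $2L\lambda_0\sqrt s\le1/4$. Every iterate then satisfies
$$\langle E,\eta-\eta^*\rangle+\lambda(\|\beta\|_1-\|\beta^*\|_1)\ge c\|X\Delta\|_n^2+\tfrac14\lambda\|\Delta\|_1-C\delta_n^2. \tag{16}$$

*Step 3: averaging.* Consider projected subgradient descent with step $T^{-1/2}$ on any sequence of convex functions. If the feasible set has diameter $d$ and the subgradients have norm at most $Q$, the average regret against every feasible point is at most $(d^2+Q^2)/(2\sqrt T)$ (Zinkevich, 2003).

Here $d^2+Q^2\le C(n+p)$. The average of the left side of (16) is therefore at most $C/n$. By convexity, $\bar\Delta=\hat\beta/a^*-\beta^*$ satisfies
$$\|X\bar\Delta\|_n^2+\lambda\|\bar\Delta\|_1\le C\delta_n^2.$$
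Condition (C1) now gives $\|\bar\Delta\|_2\le C\delta_n$. □

### Proof of Corollary 2

By (C1) and (C2), we always have $\mathcal L(\hat\beta,\beta^*)\le\|\beta^*\|_2\le2L$. Theorem 4 therefore gives the upper bound.

Recode the models of Theorem 3 to $\pm1$ covariates and rescale them so that $\|z\|_n=1$. The scale factors are bounded above and below. These models satisfy (C2) and (C3) for small $\tau$ and large $L$, which gives the lower bound $cK^{-\alpha}$.

The other term follows from the usual argument for normal linear regression (Raskutti et al., 2011). The sparse Varshamov–Gilbert lemma supplies $\exp(cs\log p)$ vectors $\omega\in\{0,1\}^p$ with $\omega_1=0$ and $s-1$ ones, at mutual Hamming distance at least $cs$. By averaging over signs, we can flip a common set of coordinates so that the mean of $\|X\omega\|_n^2$ over these vectors is at most $s$.

Take $\beta^\omega=(1,0,\dots,0)^\top+c_0\lambda_0\omega$. The perturbation changes each index by at most $2c_0$, since $s^2\log p\le n$. So for small $c_0$ these models belong to the class after rescaling. Their mean Kullback–Leibler divergence from the unperturbed model is at most $c_0^2s\log p/2$, and their directions are separated by $c\lambda_0\sqrt s$. Fano's inequality completes the proof. □
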